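# Frozen Spectra, Arbitrary Data: Global Convergence of Noisy Regularized Pion on the Population Loss of Wide Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pion rotates each weight matrix on both sides, so its singular values never change. Its known guarantee is first-order stationarity. We prove a global guarantee for the population loss of deep nonlinear networks in the feature-learning scaling. The networks have any fixed depth, smooth activations such as GELU or tanh, square hidden matrices, a fixed embedding and head, and no normalization. Inputs are bounded, the loss is convex, and the random initialization has no spectral outliers. We add to Pion small random rotations and a label-free regularizer of size at most $\epsilon$. The algorithm then comes within $\epsilon$ of the best network of equal or larger width whose singular values lie between the initial extremes. The required width and training time do not depend on the data distribution, and hence not on the number of samples. The time is also independent of the width $m$, and $O(m^3)$ minibatch steps suffice. The constants are very large and not explicit. An example shows that the regularizer cannot be omitted.

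## 1 Introduction

Several recent methods train the singular vectors of weight matrices and leave the singular values alone. POET [2] does so by reparameterization, Pion [1] by a direct update, and ISO [3] applies the principle to reinforcement learning. Shi et al. [1, Theorem 2.2] prove that Pion approaches stationarity on the isospectral manifold, and they note that a stationary point there can have a nonzero ambient gradient. This leaves two questions. Does training find a good point of the manifold? And how much is lost by staying on it?

The global convergence results for deep networks reviewed in Section 3 either assume that training converges or need more neurons than samples. Pion is used in the opposite regime, where the data far outnumber the parameters. We answer both questions in a form that covers this regime, for the smooth normalization-free networks of Section 2.1.

- **Global optimality.** With small noise and a uniformly small regularizer, Pion reaches the global minimum up to $\epsilon$ at all large widths, in a time independent of the width. The minimum need not be zero.
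- **No dependence on the sample size.** One choice of hyperparameters works for every distribution on a bounded input domain of fixed dimension. No separation of inputs and no lower bound on a Gram matrix is assumed.
- **A stronger benchmark.** The trained network competes with all networks whose singular values lie between the initial extremes. For Gaussian initialization, freezing the whole spectrum therefore costs asymptotically no more than bounding the spectral norm.

Uniform convergence does not reduce the problem to a finite sample. Two losses that differ by $\delta$ can differ by a barrier of height $\delta$, and at our noise level such a barrier can take time exponential in the width to cross. We work with the population loss directly, where every feature Gram operator may be singular.

## 2 Global Convergence of Spectrum-Preserving Training

### 2.1 Background and Preliminaries

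Let $P$ be any law of an input $\xi\in[-1,1]^d$ and a label $\upsilon$. It may be a population or an empirical distribution. A network of width $m$ has trainable matrices $W_1,\dots,W_L\in\mathbb R^{m\times m}$. Unit $i$ has a fixed *type* $a_i$, which lists its embedding row, head weights and biases, and a *state* $x_i=(z_{1,i},\dots,z_{L,i})$. The network computes

$$z_l(\xi)=W_lh_l(\xi),\qquad h_{l,i}(\xi)=\phi_l(a_i,\xi,x_i(\xi)),\qquad y(\xi)=\frac1m\sum_{i=1}^m\psi(a_i,\xi,x_i(\xi)).\tag{1}$$

Here $\phi_l$ reads only the first $l-1$ coordinates of the state. The loss is $\mathcal L(W)=\mathbb E_P\,\ell(y(\xi),\upsilon)$. Bounded spectral norms and the readout factor $1/m$ give the maximal update scaling [4]: the output changes by order one only if the features do.

**Assumption 2.1 (Architecture and loss).** Types lie in a compact convex subset of a Euclidean space. Each *unit map* $\chi\in\{\phi_1,\dots,\phi_L,\psi\}$ is $C^\infty$ on the whole Euclidean space. For all types, inputs and states,

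$$|\partial_x\chi|,\ |\partial_x^2\chi|,\ |\chi-x\cdot\partial_x\chi|\le B,\qquad |\partial_a\chi|,\ |\partial_\xi\chi|\le B(1+|x|).$$

The function $\ell(\cdot,\upsilon)$ is convex and smooth, with derivatives locally bounded uniformly in $\upsilon$. Moreover $|\ell(0,\upsilon)|,|\nabla\ell(0,\upsilon)|,\|\nabla^2\ell\|\le B$.

This covers multilayer perceptrons and residual networks with GELU, SiLU, softplus or tanh activations. It covers cross-entropy, and squared loss with bounded labels.

**Assumption 2.2 (Initialization).** Initially $W_l=U_{2l}\,\mathrm{diag}(\sigma_{l,1},\dots,\sigma_{l,m})\,U_{2l-1}$, with independent Haar orthogonal factors. The numbers $\sigma_{l,i}\ge0$ are included among the coordinates of $a_i$. As $m\to\infty$ through the admissible widths, the empirical law of the types converges to a law $\alpha$ in the $\infty$-Wasserstein distance. That is, a uniform index $i$ can be coupled with $a\sim\alpha$ so that $\operatorname{ess\,sup}|a_i-a|\to0$.

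For example, take Gaussian matrices with entry variance $1/m$, list their singular values in order, and draw the other type coordinates uniformly from a cube. The assumption then holds almost surely, conditionally on the types. The limit has connected support and there are no outliers [5], so Hall's theorem upgrades weak convergence to the required coupling.

Let $\mathcal C_n$ be the set of width-$n$ networks in which the singular values of each $W_l$ lie in $[\min_i\sigma_{l,i},\max_i\sigma_{l,i}]$. Our benchmark is

$$\mathcal L_m^\star=\inf_{n\ge m}\ \min_{W\in\mathcal C_n}\mathcal L(W).$$

It is at most the minimum over the isospectral manifold.

### 2.2 Noisy Regularized Update Rule

For $0<\nu<1$, let $t_\nu(\xi)$ list $\cos(k\cdot\xi)$ and $\sin(k\cdot\xi)$ over all $k\in\mathbb Z^d$ with $|k|_\infty\le\nu^{-1/(4d)}$. It has $n_\nu=O(\nu^{-1/4})$ entries. For a feature vector $h(\xi)\in\mathbb R^m$, put $e=h/\sqrt m$ and $\bar e=(e,t_\nu)$, and define

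$$\Psi_\nu(h)=\nu^{1/3}\Big[\log\det\big(I+\nu^{-1}\mathbb E_P\,\bar e\bar e^\top\big)-\log\det\big(I+\nu^{-1}\mathbb E_P\,ee^\top\big)\Big].\tag{2}$$

This measures how hard it is to decode low-frequency functions linearly from the features. It lies between $0$ and $\nu^{1/3}n_\nu\log(1+1/\nu)$, which tends to zero with $\nu$. The training objective is

$$F=\mathcal L+\sum_{l=1}^L\big(\Psi_{\nu_{2l-1}}(h_l)+\Psi_{\nu_{2l}}(z_l)\big).$$

At each step, draw $b$ fresh samples from $P$. For each matrix $W$, let $G$ be the gradient of $F$ with $P$ replaced by this minibatch. Update

$$G^{\rm out}=GW^\top-WG^\top,\quad G^{\rm in}=W^\top G-G^\top W,\quad \boxed{W\leftarrow O\,e^{-\eta G^{\rm out}}\,W\,e^{-\eta G^{\rm in}}\,O'}\tag{3}$$

The rotations $O,O'$ are independent copies of the time-$\eta$ value of $dO=\sqrt{2\tau/m}\;d\mathsf B\circ O$, started at $I$. The matrix $\mathsf B$ is skew-symmetric, with independent standard Brownian motions above the diagonal. Without $O$ and $O'$, (3) is the bilateral update of [1]. It preserves all singular values exactly.

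### 2.3 Properties of the Update Rule

**Theorem 2.3 (Global convergence for every data distribution).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\epsilon>0$. There are positive $\nu_1,\dots,\nu_{2L},\tau,T,c,m_0$, depending only on $\epsilon$, $d$, $B$, the unit maps and the sequence of types, with the following property. For every $P$ and $\ell$, and all $m\ge m_0$, $0<\eta\le c/m^3$ and $b\ge m/c$, we have $0\le F-\mathcal L\le\epsilon$, and the iterates of (3) satisfy*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\,\mathcal L(W^{(t)})\le\mathcal L_m^\star+\epsilon,\qquad N=\lceil T/\eta\rceil .$$

The proof is given in Appendices A and B.

**Remark 2.4.** For square Gaussian matrices the smallest singular value tends to zero. The loss is Lipschitz in the operator norms, uniformly in the width. The benchmark can therefore be replaced by the minimum over all matrices whose spectral norm is at most the initial one.

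**Remark 2.5.** Bad local minima exist at every width. Take $W$ orthogonal, $z=2W\mathbf 1$ and $\mathcal L=-\frac1m\sum_i\mathrm{GELU}(z_i)$. The first two derivatives of GELU are negative at $-2$, so $W=-I$ is a local minimum. Its loss is positive, while $\mathcal L(I)<-1.9$.

Noise alone does not suffice either. The next statement concerns the continuous-time limit (4) of the update and is proved in Appendix C.

**Proposition 2.6 (The regularizer cannot be omitted).** *There is a two-matrix network satisfying both assumptions with the following property. Run the diffusion (4) with $F=\mathcal L$. For every $\tau\in(0,1/10]$ and $T<\infty$, with probability tending to one as $m\to\infty$, the loss exceeds its isospectral minimum by at least $1$ throughout $[0,T]$.*

### 2.4 Principles Behind the Proof

**Orthogonality is a linear constraint on units.** An orthogonal layer has equal input and output Gram operators, and both are averages over units. If a random unit is replaced by a random unit of a better network, the constraint is preserved on average. By convexity, the loss falls on average.

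**One unit can be moved by small rotations.** A left rotation steers the unit, and a right rotation hides its change from the next layer. Neither is exact, because the new features lie outside the span of the old ones. What remains leaks into all later units. We show that the leak is delocalized and compute its cost.

**The regularizer pays for the leak.** A leak is large only if the new features are hard to decode from the current ones. In that case, inserting them lowers (2) by more than the leak costs.

**Noise makes profitable moves rare.** Each move crosses a barrier of bounded height in $mF$, and moves of different units use nearly orthogonal directions. If many moves are profitable, the free energy falls at a rate independent of $m$.

## 3 Related Work and Concluding Remarks

**Related work.** For two-layer networks, convexity in the law of the neurons gives global guarantees for the population loss [6, 7], with mixing rates uniform in the width [8]. Petit, Poon and Peyré [9] treat asymptotically homogeneous activations in shallow models, conditionally on convergence. Theorem 2.3 is a deep, spectrally constrained counterpart of the noisy result of Mei, Montanari and Nguyen [6].

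For deep networks, Nguyen and Pham [10] prove global optimality in a mean-field limit, assuming that the dynamics converge. Chen, Yang, Zhao and Gu [11] prove a conditional result in the maximal update scaling, on a finite sample. Tsipory et al. [12] obtain an unconditional and quantitative result for Langevin dynamics, at widths at least linear in the sample size. Our transfer of estimates from initialization to later times follows the same principle as theirs. Orthogonally constrained Langevin training was studied by Leimkuhler et al. [13].

Convexity of norm-bounded deep classes of unbounded width appears in [14, 15]. Comparing a network with a better one neuron by neuron is the Frank–Wolfe argument [16]. Controlling single-particle moves by a Dirichlet form comes from hydrodynamic limits [17], and our one-unit expansion is a form of the cavity method [18]. Fisher information as a measure of stationarity is developed in [19], and the Girsanov discretization follows [20]. The regularizer is a difference of coding rates [21], related to auxiliary prediction losses that prevent feature collapse [22].

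**Concluding remarks.** For the networks considered here, noise and a vanishing regularizer turn Pion's stationarity guarantee into global optimality, whatever the amount of data. Up to $\epsilon$, the loss reached depends on the frozen spectrum only through its endpoints. Appendix D lists what remains open.

## References

1. K. Shi, H. Li, Z. Qiu, Y. Wen, S. Buchholz, W. Liu. Pion: A spectrum-preserving optimizer via orthogonal equivalence transformation. arXiv:2605.12492.
2. Z. Qiu et al. Reparameterized LLM training via orthogonal equivalence transformation. NeurIPS, 2025.
3. H. Zhu et al. ISO: An RLVR-native optimization stack. arXiv:2607.19331.
4. G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. 2023.
5. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
6. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
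7. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
8. S. Chewi, A. Nitanda, M. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
9. R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
10. P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
11. Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565.
12. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
13. B. Leimkuhler, T. Vlaar, T. Pouchon, A. Storkey. Better training using weight-constrained stochastic dynamics. arXiv:2106.10704.
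14. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. arXiv:1503.00036.
15. C. Fang, Y. Gu, W. Zhang, T. Zhang. Convex formulation of overparameterized deep neural networks. arXiv:1911.07626.
16. F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
17. M. Guo, G. Papanicolaou, S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. Comm. Math. Phys., 1988.
18. M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
19. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
20. A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. JRSS B, 2017.
21. Y. Yu et al. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. NeurIPS, 2020.
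22. C. Lyle, M. Rowland, W. Dabney. Understanding and preventing capacity loss in reinforcement learning. ICLR, 2022.
23. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

# Appendix

## A Geometric Structure of the Problem

### A.1 Reduction to Orthogonal Layers

Write $W_l=U_{2l}\Sigma_lU_{2l-1}$ and $J=2L$. Multiplication by $\Sigma_l$ is a unit map that satisfies Assumption 2.1 after enlarging $B$. In Appendices A and B we therefore use (1) with $J$ orthogonal matrices $U_j$. Since (2) is invariant under rotations of $h$, the objective is $F=\mathcal L+\sum_{j\le J}\Psi_{\nu_j}(h_j)$.

Give $\mathrm O(m)^J$ the metric $\frac12\sum_j\operatorname{tr}(\dot U_j^\top\dot U_j)$. Then $\nabla F=(\Omega_jU_j)_j$, where $\Omega_j=(\partial_{U_j}F)U_j^\top-U_j(\partial_{U_j}F)^\top$. The chain rule gives $\Omega_{2l}=G^{\rm out}$ and $\Omega_{2l-1}=U_{2l-1}G^{\rm in}U_{2l-1}^\top$. The noise is invariant under conjugation. Hence (3) has the law of $U_j\leftarrow O_je^{-\eta\hat\Omega_j}U_j$, where $\hat\Omega$ is the minibatch version of $\Omega$. The corresponding diffusion is

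$$dU_j=-\Omega_jU_j\,dt+\sqrt{2\tau/m}\;d\mathsf B_j\circ U_j.\tag{4}$$

**Notation.** We write $|\cdot|$ for Euclidean norms, $|\cdot|_4$ for entrywise $\ell_4$ norms, and $\|\cdot\|$ for operator norms and the norm of $\mathcal H=L^2(P)$. The arguments $a_i,\xi$ of unit maps are often omitted. The vector $h_j$ defines an operator $H_j:\mathcal H\to\mathbb R^m$ by $(H_jf)_i=\langle h_{j,i},f\rangle$, and likewise for any vector of $m$ functions. Put

$$K_j=\tfrac1mH_j^*H_j=\tfrac1mZ_j^*Z_j,\quad R_j=(K_j+\nu_j)^{-1},\quad \Pi_j=K_jR_j,\quad \Pi_j^\perp=I-\Pi_j=\nu_jR_j,\quad\beta_j=\nu_j^{1/3}.$$

Constants $C$ depend only on the quantities listed in Theorem 2.3. Constants $C_j$ may also depend on $\nu_{j+1},\dots,\nu_J$, **but not on** $\nu_1,\dots,\nu_j$. Thus $C_0$ may depend on all the $\nu_j$. None depends on $m,P,\ell$ or $\tau$. We take $\tau\le1$. Every $o(1)$ refers to $m\to\infty$ and is uniform in $P,\ell,U$.

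### A.2 Uniform Bounds

**Lemma A.1.**

*(a) For each $\xi$, $|x(\xi)|\le C\sqrt m$. The vector $x(\xi)$ is $C\sqrt m$-Lipschitz in $\xi$, and in $U$ for the operator norm.*

*(b) Let $\mathcal S_\delta$ be the step functions on a grid of side $\delta\le1$. Then $\frac1m\sum_i\operatorname{dist}(x_i,\mathcal S_\delta^J)^2\le C\delta^2$. Also $\operatorname{tr}(\Pi_j^\perp K_j)\le C\nu_j^{2/(d+2)}$.*

*(c) In Frobenius norm, $\Omega$ and $\hat\Omega$ are bounded by $C_0$, the map $\Omega$ is $C_0\sqrt m$-Lipschitz, and $\mathbb E\|\hat\Omega-\Omega\|_F^2\le C_0/b$. The Laplacian satisfies $|\mathrm{Lap}\,F|\le C_0m$.*

*Proof.* Part (a) follows by induction on the layers, and holds for all contractions $U_j$. It gives the first claim of (b). Since $\dim\mathcal S_\delta\le C\delta^{-d}$, the eigenvalues $\lambda$ of $K_j$ after the first $C\delta^{-d}$ sum to at most $C\delta^2$. Hence

$$\operatorname{tr}(\Pi_j^\perp K_j)\le\sum_\lambda\min(\lambda,\nu_j)\le C(\nu_j\delta^{-d}+\delta^2).$$

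Take $\delta=\nu_j^{1/(d+2)}$.

For (c), write $F=\mathcal F(\mathbb E_P\Phi)$, where $\Phi$ lists $\ell$ and the matrices $\bar e_j\bar e_j^\top$. On positive semidefinite matrices, the first and second derivatives of $\mathcal F$ are bounded by $C_0$ for the Frobenius norm. For the first derivative, this uses that the gradient of (2) has rank at most $n_\nu$.

Along a unit Frobenius direction among contractions, induction gives $|\dot x|\le C\sqrt m$ and $|\ddot x|\le Cm$. Thus $\Phi$ and its first derivative are bounded by $C_0$, and its second derivative by $C_0\sqrt m$. This proves boundedness and the Lipschitz claim. The minibatch error comes from two averages of bounded independent vectors. One is the argument of $\nabla\mathcal F$, and the other is the average of the derivative of $\Phi$ paired with the population value of $\nabla\mathcal F$. Each has mean square error at most $C_0/b$.

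For the Laplacian, differentiate along the coordinate rotations $e_pe_q^\top-e_qe_p^\top$ of one factor $U_j$. Each entry of $\dot x$ has the form $c_pz_{j,q}-c_qz_{j,p}$ with $|c|\le C$. Its squares therefore sum over $p<q$ to at most $Cm$. The sum of the second derivatives solves the linearized recursion, driven by $-(m-1)z_j$ and by terms with entries $O(m)$. Its norm is $O(m^{3/2})$. Hence $|\mathrm{Lap}\,\Phi|$ and $\sum_{p<q}|\dot\Phi|^2$ are at most $C_0m$. ∎

### A.3 A Finite Family of Smooth Competitors

A *reference* is a random pair $(a,v)$ with the following properties. The type $a$ has law $\alpha$. The functions $v=(v_1,\dots,v_J)$ are smooth on $[-\pi,\pi]^d$, with a deterministic bound on each derivative. Finally, with $u_j=\phi_j(a,\cdot,v)$,

$$\mathbb E\,v_j(\xi)v_j(\xi')=\mathbb E\,u_j(\xi)u_j(\xi')\quad\text{for all }j,\xi,\xi'.\tag{5}$$

Its output is $y^\circ=\mathbb E\,\psi(a,\cdot,v)$, and its loss is $\mathcal L^\circ=\mathbb E_P\,\ell(y^\circ,\upsilon)$.

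**Lemma A.2.** *There is a finite family of references such that, for all large $m$ and every $P$ and $\ell$, one of them has $\mathcal L^\circ\le\mathcal L_m^\star+\epsilon$.*

*Proof.* Fix a small $\theta>0$. Choose $k$ so that the coupling in Assumption 2.2 has error at most $\theta$ at all widths $n\ge k$. The outputs of networks in $\bigcup_{n\ge k}\mathcal C_n$ are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli, finitely many of them form a $\theta$-net in the supremum norm. It suffices to approximate each of these within $O(\theta)$ by a reference, with a constant independent of $n$.

Let $W\in\mathcal C_n$ be one of them. Realize the coupling $(i,a)$ on an atomless probability space, and identify $\mathbb R^n$ with the functions of $i$ in its $L^2$ space. Write $W_lp_s=\varsigma_sq_s$ with orthonormal bases $(p_s),(q_s)$ of this subspace. The essential extremes of $\sigma_l(a)$ are within $\theta$ of $\min_i\sigma_{l,i}$ and $\max_i\sigma_{l,i}$. By dividing mass between sets near these extremes, we find bounded unit-norm functions $f_s$, with disjoint supports, such that $\big|\|\sigma_lf_s\|-\varsigma_s\big|\le2\theta$.

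Choose orthogonal operators with

$$U_{2l-1}p_s=f_s,\qquad U_{2l}(\sigma_lf_s)=\|\sigma_lf_s\|\,q_s,$$

each equal to the identity on the orthogonal complement of a finite-dimensional space of bounded functions. Run the $J$-step recursion with these operators and the type $a$. The operators are bounded on $L^\infty$, so all derivatives of the states in $\xi$ are bounded. Orthogonality gives (5). On $\mathbb R^n$, the operator $U_{2l}\sigma_lU_{2l-1}$ differs from $W_l$ by at most $2\theta$. Induction over the $L$ original layers shows that the outputs differ by $O(\theta)$. ∎

Fix this family. From now on, constants may depend on it.

### A.4 The Gradient of the Regularizer

Let $S_j:\mathbb R^{n_{\nu_j}}\to\mathcal H$ send $c$ to $c\cdot t_{\nu_j}$. Sylvester's determinant identity gives $\Psi_{\nu_j}=\beta_j\log\det(I+S_j^*R_jS_j)$. The bound stated after (2) follows from Hadamard's inequality. As a function of $K_j\succeq0$, this expression has Hilbert–Schmidt second derivative at most $C_{j-1}$. Its gradient is $-\beta_jM_j$, where

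$$M_j=R_jS_j(I+S_j^*R_jS_j)^{-1}S_j^*R_j=R_j-(K_j+\nu_j+S_jS_j^*)^{-1}.$$

**Lemma A.3.** *We have $\operatorname{tr}(M_jK_j)\le n_{\nu_j}$ and $\|M_jf\|_\infty\le C_{j-1}\|f\|$. For a reference feature $u_j$,*

$$\langle u_j,M_ju_j\rangle\ge\langle u_j,R_ju_j\rangle-C.$$

*Proof.* Omit $j$. First, $\operatorname{tr}(MK)\le\operatorname{tr}[(I+S^*RS)^{-1}S^*RS]\le n_\nu$. Second, $RS=\nu^{-1}(S-KRS)$ maps boundedly into $L^\infty$, because $K$ has a bounded kernel. Third,

$$\langle u,(R-M)u\rangle\le\langle u,(\nu+SS^*)^{-1}u\rangle=\min_c\big\{|c|^2+\nu^{-1}\|u-Sc\|^2\big\}.$$

Multiply $u$ by a smooth cutoff that equals one on $[-1,1]^d$ and is supported in $(-\pi,\pi)^d$. Let $c$ be its Fourier coefficients up to frequency $\nu^{-1/(4d)}$. They decay faster than any power, so $|c|\le C$ and $|u-Sc|\le C\sqrt\nu$ on the cube. ∎

## B Convergence Analysis

Let $\rho_t$ be the density of (4) with respect to Haar measure. It is smooth and positive, and $\rho_0=1$. Put

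$$\mathcal I(\rho)=\int\Big|\nabla F+\frac\tau m\nabla\log\rho\Big|^2\rho .$$

The free energy $\int(F+\frac\tau m\log\rho_t)\rho_t$ has derivative $-\mathcal I(\rho_t)$. The function $\rho_te^{mF/\tau}$ obeys the maximum principle. Since $|F|\le C$,

$$\int_0^\infty\mathcal I(\rho_t)\,dt\le C,\qquad \rho_t\le e^{Cm/\tau}.\tag{6}$$

Below, $\rho$ denotes any one of the $\rho_t$. Expanding the square, integrating by parts and using Lemma A.1(c) gives

$$\mathbb E_\rho|\nabla F|^2\le\mathcal I(\rho)+C_0\tau.\tag{7}$$

### B.1 Linear Response and Delocalization

Fix $U$, and let $\nabla\ell$ denote the bounded function $\nabla\ell(y(\xi),\upsilon)$. Linearize $mF$ in $(y,K_1,\dots,K_J)$ at $U$. A unit of type $a$ and state $x\in\mathcal H^J$ contributes

$$D_a(x)=\langle\nabla\ell,\psi(a,x)\rangle-\sum_j\beta_j\langle\phi_j(a,x),M_j\phi_j(a,x)\rangle .$$

Now add *sources* $s_j(\xi)\in\mathbb R^m$ to the right sides of $z_j=U_jh_j$. Let $x+\delta$ be the resulting states. Let $\dot x$ be the *linear response*, that is, the derivative of the states in the direction $s$. Taylor's theorem and induction on the layers give, for each $\xi$ and each unit map $\chi$ applied to all units,

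$$|\delta|,|\dot x|\le C|s|,\qquad|\delta-\dot x|\le C|\dot x|_4^2,\qquad|\chi(x+\delta)-\chi(x)-\partial_x\chi(x)\dot x|\le C|\dot x|_4^2.\tag{8}$$

For $\chi=\phi_l$, only the layers $j<l$ enter.

The derivative of $mF$ in the direction $s$ is $\sum_{j,i}\langle\Delta_{j,i},s_{j,i}\rangle$, where backpropagation gives

$$\Delta_{j,i}=\nabla\ell\cdot\partial_j\psi(x_i)+\sum_{l>j}(\Gamma_{l,i}-2\beta_lM_lh_{l,i})\,\partial_j\phi_l(x_i),\qquad\Gamma_l=U_l^\top\Delta_l.\tag{9}$$

Consequently,

$$\frac1m\sum_i\|\Gamma_{j,i}\|^2=\frac1m\sum_i\|\Delta_{j,i}\|^2\le C_j,\qquad \Gamma_jH_j^*-H_j\Gamma_j^*=m\,U_j^\top\Omega_jU_j.\tag{10}$$

Let $\dot x^{j,i}$ be the response to the single source $s_j=U_je_i$, and put $\omega_i(\xi)=\sqrt m\sum_j|\dot x^{j,i}(\xi)|_4^2$.

**Lemma B.1 (Delocalization).** *There is a constant $C_*$, independent of $\tau$ and of the $\nu_j$, such that*

$$\mathbb E_\rho\,\frac1m\sum_i\int(\omega_i-C_*)_+\,dP\le\frac{C}{\tau\sqrt m}.$$

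*Proof.* Fix $\xi$ and $l\ge j$. The layer-$l$ block of $\dot x^{j,i}$ is $U_lYe_i$, where $Y$ depends only on $\xi,U_1,\dots,U_{l-1}$ and $\|Y\|\le C$. Rescale so that $\|Y\|\le1$, and define

$$\Theta^2=\sum_i\big(|U_lYe_i|_4-2m^{-1/4}\big)_+^2 .$$

The $\ell_4$ norm of a uniform unit vector has mean at most $(3/m)^{1/4}$. Its variance is at most $C/m$, by the Poincaré inequality on the sphere. Thus, given the earlier factors, $\Theta^2$ has Haar mean at most $C$.

The function $\Theta$ is $1$-Lipschitz in $U_l$ for the Frobenius norm. On each component of $\mathrm O(m)$, such a function exceeds its mean by $r$ with probability at most $e^{-(m-2)r^2/24}$ [23, Theorem 5.17]. With the density bound in (6), this gives $\mathbb E_\rho\Theta^2\le C/\tau$. Finally,

$$\frac1m\sum_i\big(\sqrt m\,|U_lYe_i|_4^2-8\big)_+\le\frac{2\Theta^2}{\sqrt m}.$$

Sum over $j,l$ and integrate over $\xi$. ∎

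Call unit $i$ *$A$-regular* if $\|x_i\|\le A$, $\max_j\|\Gamma_{j,i}\|\le A$ and $\int(\omega_i-C_*)_+dP\le m^{-1/4}$. For such a unit, $(U_j)_{ii}=O(m^{-1/4})$.

### B.2 Moving One Unit

Fix a unit $i$ and a displacement $g\in\mathcal H^J$. Write $\Pi g=(\Pi_jg_j)_j$, and set

$$x'=x_i+\Pi g,\qquad h_j'=\phi_j(a_i,x'),\qquad f_j=h_j'-h_{j,i},\qquad r_j=\Pi_j^\perp f_j,$$

$$w_j=\tfrac1mH_jR_jg_j,\qquad\tilde w_j=\tfrac1mH_jR_jf_j,\qquad \mathcal N_j=\tfrac1mR_jH_j^*\Gamma_j .$$

Keep $w_j,\tilde w_j$ fixed at these values. Define $U^t$, for $0\le t\le1$, by $U^0=U$ and

$$\dot U_j^t=e_iw_j^\top-U_j^tw_je_i^\top U_j^t-U_j^t(e_i\tilde w_j^\top-\tilde w_je_i^\top).\tag{11}$$

The first two terms form the left rotation that steers the unit. The last is the right rotation that hides its change, up to the leak $r_j$. For constants $\lambda_j$, define

$$\begin{aligned}E_i(g)={}&D_{a_i}(x')-D_{a_i}(x_i)+\sum_j\big(\langle\Gamma_{j,i},r_j\rangle+\lambda_j\|r_j\|^2\big)\\&+\sum_j\Big(\big\langle f_j,\mathcal N_j(h_j'-\tfrac12\Pi_jf_j)\big\rangle-\big\langle g_j,\mathcal N_j(z_{j,i}+\tfrac12\Pi_jg_j)\big\rangle\Big).\end{aligned}\tag{12}$$

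**Lemma B.2 (Cost of a move).** *There are constants $\lambda_j$ of type $C_j$ such that the following holds for every $A$. If $i$ is $A$-regular and $\|g\|\le2A$, then*

$$m\big(F(U^1)-F(U)\big)\le E_i(g)+o(1),\qquad\sup_{t\le1}m\big(F(U^t)-F(U)\big)\le O(1).$$

*The map $U\mapsto U^t$ is a diffeomorphism, with Jacobian $e^{O(1)}$ at such points. The implied constants depend on $A$ and all the $\nu_j$, but not on $\tau$.*

*Proof.* Put $\gamma=m^{-1/2}$. We have $|w_j|,|\tilde w_j|=O(\gamma)$. The three coordinates $(w_j)_i,(\tilde w_j)_i,(U_jw_j)_i$ are $O(\gamma^2)$. Hence $\|U_j^t-U_j\|=O(\gamma)$, and Lemma A.1 gives $|x^t(\xi)-x(\xi)|=O(1)$.

*Step 1: the Jacobian.* The vectors $w_j,\tilde w_j$ depend only on $U_1,\dots,U_{j-1}$. The map is therefore triangular, and in each factor it is a flow. Right multiplication preserves volume. The remaining field is $\sum_{k\ne i}(U_jw_j)_k(e_ie_k^\top-e_ke_i^\top)U_j$, whose divergence is $-(m-1)(U_jw_j)_i$. Along the flow this is $O(1)$.

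*Step 2: expansion of one layer.* Fix $t$ and $\xi$, and put $X=1+|x_i(\xi)|$. Then $\|X\|=O(1)$ and $\gamma X=O(1)$. In this proof only, redefine

$$x'=x_i+t\Pi g,\qquad h_j'=\phi_j(x'),\qquad r_j=h_j'-h_{j,i}-t\Pi_jf_j,$$

with $f_j$ unchanged. These agree with the earlier definitions at $t=1$.

Omit the index $j$. The numbers $p=w^\top h(\xi)=(\Pi g)(\xi)$ and $\tilde p=\tilde w^\top h(\xi)=(\Pi f)(\xi)$ are $O(1)$. They change by $O(\gamma)$ if $h$ is replaced by the perturbed input $h^t$. With derivatives taken at time zero, (11) gives

$$\dot Uh^t=e_i\,w^\top h^t-Ue_i\,\tilde w^\top h^t-Uw\,(Uh^t)_i+U\tilde w\,h_i^t,$$

$$\ddot Uh^t=-\dot Uw\,(Uh^t)_i-Uw\,(\dot Uh^t)_i-\dot Ue_i\,\tilde w^\top h^t+\dot U\tilde w\,h_i^t .$$

In the second line, the first and last terms are $O(\gamma^2X)$. Since $U_{ii}=O(\gamma^{1/2})$, we have $(\dot Uh^t)_i=p+O(\gamma^{1/2}X)$ and $\dot Ue_i=U\tilde w+O(\gamma^{3/2})$. The third derivative of $U^t$ has norm $O(\gamma^3)$. Therefore

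$$z^t=Uh^t+te_i\,w^\top h^t-tUe_i\,\tilde w^\top h^t+\hat c,\tag{13}$$

$$\hat c=tU\tilde w\big(h_i^t-\tfrac t2\tilde p\big)-tUw\big((Uh^t)_i+\tfrac t2p\big)+O(\gamma^{3/2}X).$$

*Step 3: the effect on the other units.* Remove the jump of unit $i$ by setting $\delta_j=z_j^t-z_j-te_i\,w_j^\top h_j^t$. Let $\delta^{(i)}\in\mathbb R^J$ be the part of $\delta$ at unit $i$. By (13), $x+\delta$ is exactly the state of the *unperturbed* network with sources

$$s_j=U_je_i\,\hat r_j+\hat c_j,\qquad\hat r_j=\phi_j(x_i^t)-\phi_j(x_i+\delta^{(i)})-t\tilde w_j^\top h_j^t.$$

Here $\hat r_j=O(1)$ and $|\hat c_j|=O(\gamma X)$. The response in the layers before $l$ thus satisfies

$$\sqrt m\,|\dot x_{<l}|_4^2\le C\omega_i\sum_{j<l}\hat r_j^2+O(\gamma X^2).\tag{14}$$

Since $|\dot x|_4=O(1)$, (8) gives $|\delta^{(i)}|=O(|\dot x|_4)$. By (14) and regularity, $\|\delta^{(i)}\|=O(\gamma^{1/2})$. Also, coordinate $i$ of (13) gives $(U_jh_j^t)_i=z_{j,i}+O(|\delta^{(i)}|+\gamma^{1/2}X)$. Hence, with errors measured in $L^2(P)$,

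$$\hat r_j=r_j+o(1),\qquad\hat c_j=tU_j\tilde w_j\big(h_j'-\tfrac t2\Pi_jf_j\big)-tU_jw_j\big(z_{j,i}+\tfrac t2\Pi_jg_j\big)+o(\gamma).\tag{15}$$

As $\hat r_j$ is bounded, regularity gives $\int\omega_i\hat r_j^2\,dP\le C_*\|r_j\|^2+o(1)$. Therefore

$$\int\big(\sqrt m\,|\dot x_{<l}|_4^2+|\delta_{<l}|^2\big)\,dP\le C\sum_{j<l}\|r_j\|^2+o(1).\tag{16}$$

The constant $C$ here depends on neither $A$ nor the $\nu_j$.

*Step 4: the objective.* We claim that

$$\sum_k\big[D_{a_k}(x_k+\delta^{(k)})-D_{a_k}(x_k)\big]\le\sum_{j,k}\langle\Delta_{j,k},s_{j,k}\rangle+\sum_jC_j\|r_j\|^2+o(1).$$

Indeed, the remainders in (8) are paired with $(\nabla\ell)_{k\le m}$ and with $(M_lh_{l,k})_{k\le m}$. Pointwise, these vectors have norms at most $C\sqrt m$ and $C_{l-1}\sqrt m$, by Lemma A.3. The term quadratic in the change of $h_l$ is at most $C_{l-1}\int|\delta_{<l}|^2dP$. Now apply (16), noting that $C_{l-1}$ is of type $C_j$ when $j<l$.

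Restoring the jump of unit $i$ adds $D_{a_i}(x')-D_{a_i}(x_i)+o(1)$. The jump changes $y$ and the $K_l$ by only $O(1/m)$. So the error in linearizing $mF$ is at most

$$Cm\|y^t-y\|^2+\sum_lC_{l-1}m\|K_l^t-K_l\|_{\rm HS}^2\le\sum_jC_j\|r_j\|^2+o(1),$$

again by (16). Finally, substitute (15) into $\sum\langle\Delta_{j,k},s_{j,k}\rangle$. The errors contribute $o(1)$, by (10) and $\|\Gamma_{j,i}\|\le A$. At $t=1$ the result is (12), and for every $t$ all terms are $O(1)$. ∎

**Lemma B.3 (Profitable moves are rare).** *For every $A$ there is $C'$, independent of $\tau$, such that for large $m$ and each fixed $g$ with $\|g\|\le2A$,*

$$\frac1m\sum_i\rho\{i\text{ is $A$-regular and }E_i(g)\le-2\epsilon\}\le C'e^{-\epsilon/\tau}+e^{C'/\tau}\,\mathcal I(\rho).$$

*Proof.* Write $\rho=\varphi^2e^{-mF/\tau}$, so that $\mathcal I(\rho)=\frac{4\tau^2}{m^2}\int|\nabla\varphi|^2e^{-mF/\tau}$. Write $\nabla\varphi=(Y_jU_j)_j$ with $Y_j$ skew-symmetric, and put

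$$\Xi_i=\sum_j\big(|Y_je_i|^2+|U_j^\top Y_jU_je_i|^2\big),\qquad\sum_i\Xi_i=4|\nabla\varphi|^2 .$$

By (11), $|\partial_t\varphi(U^t)|^2\le O(1/m)\,\Xi_i(U^t)$. Hence

$$\varphi(U)^2\le2\varphi(U^1)^2+O(1/m)\int_0^1\Xi_i(U^t)\,dt.$$

On the event in question, Lemma B.2 shows that $mF$ falls by at least $\epsilon$ at $t=1$ and never rises by more than $O(1)$. Multiply by $e^{-mF(U)/\tau}$, integrate over the event, and change variables to $U^t$. The probability of the event is at most

$$O(1)\,e^{-\epsilon/\tau}+\frac{e^{O(1)/\tau}}m\int\Xi_i\,e^{-mF/\tau}.$$

Average over $i$, and absorb the factor $\tau^{-2}$ into $e^{C'/\tau}$. ∎

### B.3 A Certificate of Global Optimality

Take a reference $(a,v)$ from the fixed family. Couple it with a uniform index $i$ so that $|a-a_i|=o(1)$. In this subsection $U$ is fixed, $\mathbb E$ is the expectation over this coupling, and "rms" means root mean square under $\mathbb E$.

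**Lemma B.4.** *One can choose $\nu_J,\dots,\nu_1$, in this order, so that $F-\mathcal L\le\epsilon$ and the following holds. For every $U$ and every set $\mathcal U$ of at least $(1-q)m$ units,*

$$\mathbb E\big[\mathbf 1_{i\in\mathcal U}\,E_i(v-x_i)\big]\le\mathcal L^\circ-\mathcal L(U)+\epsilon+C_0\big(\sqrt q+|\nabla F|\big)+o(1).$$

*Proof.* Using (5), define

$$\kappa_j=\mathbb E\langle u_j,R_ju_j\rangle=\mathbb E\langle v_j,R_jv_j\rangle,\qquad\varepsilon_j^2=\nu_j\kappa_j+\operatorname{tr}(\Pi_j^\perp K_j)\le C.$$

The image under $\Pi_j^\perp$ of each of $u_j,v_j,h_{j,i},z_{j,i}$ has rms at most $\varepsilon_j$. Call a random quantity *negligible* if its mean absolute value is at most

$$\sum_jC_j(\varepsilon_j+\sqrt{\nu_j}\,\kappa_j)+C_0|\nabla F|+o(1).\tag{17}$$

Put $\Lambda_j=\mathcal N_j\Pi_j$ and

$$V_a(x)=D_a(x)+\frac12\sum_j\big(\langle\phi_j(a,x),\Lambda_j\phi_j(a,x)\rangle-\langle z_j,\Lambda_jz_j\rangle\big),\qquad x=(z_1,\dots,z_J).$$

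*Step 1: $E_i(v-x_i)-V_a(v)+V_{a_i}(x_i)$ is negligible.* With $g=v-x_i$, we have $x_j'-v_j=-\Pi_j^\perp(v_j-z_{j,i})$. So $h_l'-u_l$ has rms at most $C\sum_{j<l}\varepsilon_j+o(1)$. Every term of (12) containing $h_l'$ is a bilinear form of norm at most $C_{l-1}$, applied to vectors of rms at most $C_{l-1}$. We may therefore replace $h_l'$ by $u_l$, and $\psi(a_i,x')$ by $\psi(a,v)$, at negligible cost. After this, $r_j$ has rms at most $2\varepsilon_j$, so the terms containing it are negligible.

Omit $j$ and $i$. The summand in the second line of (12) becomes

$$\tfrac12\langle u-h,\Lambda(u+h)\rangle-\tfrac12\langle v-z,\Lambda(v+z)\rangle+\langle u-h,\mathcal N\Pi^\perp u\rangle-\langle v-z,\mathcal N\Pi^\perp z\rangle.\tag{18}$$

Let $\hat H=H/\sqrt m$ and $\hat\Gamma=\Gamma/\sqrt m$. Then $\mathcal N=R\hat H^*\hat\Gamma$ and $\|\hat\Gamma\|_{\rm HS}\le C_j$. Since $\Lambda=R\hat H^*(\hat\Gamma\hat H^*)\hat HR$, (10) gives $\|\Lambda-\Lambda^*\|\le C_0|\nabla F|$. The first two terms of (18) thus give the required quadratic forms, up to a negligible error.

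The last two terms consist of four pairings. Because $\|K^{1/2}R\hat H^*\|\le1$,

$$\mathbb E\|\mathcal N^*h\|^2=\mathbb E\|\mathcal N^*z\|^2=\|K^{1/2}\mathcal N\|_{\rm HS}^2\le C_j.\tag{19}$$

So the two pairings with $h$ or $z$ on the left have mean absolute value at most $C_j\varepsilon_j$. For the other two, use

$$|\langle f,\mathcal N\Pi^\perp f'\rangle|\le\langle f,Rf\rangle^{1/2}\,|\hat\Gamma\Pi^\perp f'|.$$

Since $\Pi^\perp K\Pi^\perp\preceq\nu I$, the vector $\hat\Gamma\Pi^\perp z$ has rms at most $C_j\sqrt\nu$. The vector $\hat\Gamma\Pi^\perp u$ has rms at most $C_j\sqrt{\nu\kappa}$. The resulting bounds are $C_j\sqrt{\nu\kappa}\le C_j\varepsilon_j$ and $C_j\sqrt\nu\,\kappa$. Both are negligible.

*Step 2: units outside $\mathcal U$ contribute little.* These units may carry a large share of the second moment, so we need a cancellation. Put $Q=\hat HR\hat H^*$, which has $\|Q\|_F\le C_0$. By (10),

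$$H\mathcal NH^*=Q\Gamma H^*=H\Pi\Gamma^*+m\,QU^\top\Omega U .$$

The last matrix has nuclear norm at most $C_0m|\nabla F|$. Take diagonal entries of this identity, both before and after conjugating by $U$. Together with (19), this shows that

$$\langle h_{j,i},\Lambda_jh_{j,i}\rangle-\langle h_{j,i},\Gamma_{j,i}\rangle\quad\text{and}\quad\langle z_{j,i},\Lambda_jz_{j,i}\rangle-\langle z_{j,i},\Delta_{j,i}\rangle$$

are negligible. Substitute (9). Up to a negligible error, $2V_{a_i}(x_i)$ equals

$$\langle\nabla\ell,\,2\psi-x_i\cdot\partial_x\psi\rangle+\sum_l\big\langle\Gamma_{l,i}-2\beta_lM_lh_{l,i},\ \phi_l-x_i\cdot\partial_x\phi_l\big\rangle .$$

By Assumption 2.1, this has rms at most $C_0$. Also $|V_a(v)|\le C_0$. By Cauchy–Schwarz, restricting $\mathbb E[V_a(v)-V_{a_i}(x_i)]$ to $i\in\mathcal U$ costs at most $C_0\sqrt q$ plus (17).

*Step 3: convexity.* The $\Lambda_j$ terms average to zero for the reference, by (5). They average to zero for the network, by orthogonality. Convexity of $\ell$ and Lemma A.3 now give

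$$\mathbb E[V_a(v)-V_{a_i}(x_i)]\le\mathcal L^\circ-\mathcal L(U)-\sum_j\beta_j(\kappa_j-C-n_{\nu_j}).$$

By Lemma A.1(b), $\varepsilon_j\le\sqrt{\nu_j}(1+\kappa_j)+C\nu_j^{1/(d+2)}$. Including (17), the total contribution of index $j$ is at most

$$\big(C_j\nu_j^{1/2}-\nu_j^{1/3}\big)\kappa_j+C_j\big(\nu_j^{1/(d+2)}+\nu_j^{1/12}\big).$$

The constant $C_j$ depends only on the later parameters. Choose $\nu_j$ so small that the first bracket is negative, the second term is at most $\epsilon/J$, and $\Psi_{\nu_j}\le\epsilon/J$. ∎

### B.4 Proof of Theorem 2.3

**Continuous time.** Fix the $\nu_j$ as in Lemma B.4, and use a reference with $\mathcal L^\circ\le\mathcal L_m^\star+\epsilon$. Let $A$ be large, and in particular larger than $\|v\|$ for all references. For an $A$-regular unit, $E_i$ is Lipschitz on $\{\|g\|\le2A\}$, uniformly in $m$ and $P$. Choose $\theta$ so that changing $g$ by $3\theta$ within this ball changes $E_i$ by at most $\epsilon$.

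Choose $\delta$ so small that every $v$ is within $\theta$ of $\mathcal S_\delta^J$. Let $\mathcal G$ be a $\theta$-net of the ball of radius $2A$ in $\mathcal S_\delta^J$. Its size can be bounded independently of $P$.

Let $\mathcal U$ consist of the units $i$ that meet three conditions:

- $i$ is $A$-regular;
- $\operatorname{dist}(x_i,\mathcal S_\delta^J)\le\theta$;
- $E_i(g)>-2\epsilon$ for every $g\in\mathcal G$.

For these units, $v-x_i$ is within $3\theta$ of $\mathcal G$, so $E_i(v-x_i)\ge-3\epsilon$. Let $q(U)$ be the fraction of other units. Lemma B.4 gives

$$\mathcal L(U)\le\mathcal L_m^\star+5\epsilon+C_0\big(\sqrt{q(U)}+|\nabla F(U)|\big)+o(1).$$

Markov's inequality, (10), and Lemmas A.1, B.1 and B.3 give

$$\mathbb E_\rho\,q\le\frac{C_0}{A^2}+\frac{C\delta^2}{\theta^2}+\frac{C}{\tau m^{1/4}}+|\mathcal G|\big(C'e^{-\epsilon/\tau}+e^{C'/\tau}\mathcal I(\rho)\big).$$

Choose $A$, then $\theta$, then $\delta$, then $\tau$, and finally $m_0$. With (7) and Jensen's inequality, we obtain

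$$\boxed{\mathbb E_\rho\,\mathcal L\le\mathcal L_m^\star+6\epsilon+C''\sqrt{\mathcal I(\rho)}}$$

where $C''$ is independent of $m$, $P$ and $\ell$. By (6), the time average of $\sqrt{\mathcal I(\rho_t)}$ over $[0,T']$ is at most $\sqrt{C/T'}$. Choose $T\ge1$ so that the average expected loss is at most $\mathcal L_m^\star+7\epsilon$ for all $T'\ge T$.

**Discrete time.** Interpolate step $k$ by $\tilde U_{k\eta+s}=O(s)e^{-s\hat\Omega}U^{(k)}$ for $0\le s\le\eta$, in each factor. This process has the noise of (4), with $\Omega$ replaced by $O(s)\hat\Omega O(s)^\top$. We have $\mathbb E\|O(s)-I\|_F^2\le2\tau ms$. By Lemma A.1(c), the mean square difference between this drift and $\Omega(\tilde U)$ is at most $C_0(m^2\eta+1/b)$.

The drifts are bounded. Girsanov's theorem, applied conditionally on the minibatches, bounds the relative entropy between the two path laws on $[0,N\eta]$ by

$$\frac{C_0Tm}{\tau}\Big(m^2\eta+\frac1b\Big)\le\frac{2C_0Tc}\tau .$$

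The loss is bounded, and within one step its mean absolute change is at most $C_0\sqrt{m\eta}$. For small $c$, Pinsker's inequality shows that the discrete and continuous averages differ by at most $\epsilon$. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. ∎

## C Necessity of the Regularizer

*Proof of Proposition 2.6.* Let $\theta$ be the reciprocal of a large integer, let $\theta m$ be an integer, and put $A=4/\sqrt\theta$. Let $E$ project onto the first $\theta m$ coordinates, and let $e$ be the normalized indicator of the others. With orthogonal $W_1,W_2$, put $z_1=W_1\mathbf 1$, $z_2=W_2Ez_1$, $u=z_1/\sqrt m$, and

$$\mathcal L=-\langle e,u\rangle-\frac Am\sum_{i\le\theta m}\Big(\sqrt{1+z_{2,i}^2}-1\Big).$$

This satisfies both assumptions, with $\ell(y)=-y$. Taking $W_2=I$ and $u$ constant on the first $\theta m$ coordinates and zero elsewhere gives $\min\mathcal L\le-4+4\sqrt\theta\le-3$.

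With a flat spectrum, the $W_l$ themselves follow (4) at double speed. We rescale time accordingly. Put $p=\langle e,u\rangle$, $q=|Eu|^2$, $s=\|EW_2E\|$ and $\tau'=\tau(1-1/m)$. Below, $K$ and $K'$ are absolute constants, and all claims hold with probability tending to one.

Itô's formula shows that $p$ and $q$ have drifts

$$1-p^2-p\zeta-\tau'p\qquad\text{and}\qquad2\zeta(1-q)-2pq+2\tau(\theta-q),\qquad\text{where }|\zeta|\le As^2q .$$

Their martingale parts are $o(1)$ uniformly on $[0,T]$. Initially $p=o(1)$ and $q=\theta+o(1)$. As long as $As^2\le1/10$, the drift of $p$ exceeds $1/2$ whenever $|p|\le3/5$. Thus $p_t\ge\min(t,1)/2-o(1)$, and Grönwall's inequality gives

$$q_t\le K\theta(e^{-t/2}+\tau)+o(1).\tag{20}$$

The gradient acting on $W_2$ has norm at most $2Asq$. Variation of constants in the Itô form of (4) gives

$$s_t\le\|Y_t\|+2A\int_0^te^{-\tau'(t-r)}s_rq_r\,dr,$$

$$Y_t=e^{-\tau't}EW_2(0)E+\sqrt{2\tau/m}\int_0^te^{-\tau'(t-r)}E\,d\mathsf B_r\,W_2(r)E.$$

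For unit vectors $v,w$, the martingale $e^{\tau't}v^\top Y_tw$ has quadratic variation at most $e^{2\tau't}/(m-1)$. Its initial value is sub-Gaussian with variance proxy $O(1/m)$. Apply the exponential martingale inequality on time intervals of length $1/\tau'$. Take a union bound over $1/4$-nets of the unit sphere in the range of $E$, each of size at most $9^{\theta m}$. This gives $\sup_{t\le T}\|Y_t\|\le K'\sqrt\theta$.

Stop when $s$ first reaches $2K'\sqrt\theta$. Until then $As^2\le16K'^2\sqrt\theta\le1/10$ for small $\theta$, so (20) applies. The integral term in the bound on $s_t$ is then $O(\theta)+o(1)$, with an absolute constant. For small $\theta$ this is below $K'\sqrt\theta$, so stopping does not occur before $T$. Hence $\mathcal L\ge-1-As^2q/2>-2$ throughout. ∎

## D Limitations

The theorem is qualitative in $\epsilon$, the depth and the input dimension. Lemma A.2 uses compactness, the nets are at least exponential in $d$, and $T$ is exponential in $1/\tau$. The result does not predict practical widths or running times.

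We analyze the bilateral update with added noise and regularization. Momentum, RMS scaling and the truncated exponential of [1] are not covered. Neither are attention, normalization layers, rectangular matrices, ReLU, or trained embeddings and heads. Assumption 2.2 excludes pretrained initializations. Proposition 2.6 uses a skip connection to the output, and we do not know whether plain multilayer perceptrons need the regularizer.
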